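# Fitting spherical clusters: short proofs of strong convexity and finite convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spherical cluster model* summarizes a point set by a sphere, and charges each outlier its power with respect to that sphere. Cazals, Commaret and Goldenberg state two theorems about it. The cost is strongly convex, and their exact solver, started near the minimizer, stops within $3^c$ steps, where $c$ spheres of an associated arrangement pass through the minimizer. We give short, self-contained proofs of both.

First, strong convexity follows from writing the cost as a maximum of quadratics. Second, the law of cosines shows that the quadratic program solved at each step depends only on the current cell and the current cost. This gives a potential on cells which drops at every step near the minimizer. The resulting bound is $3^c-2^c+1$, and transversality is needed at the minimizer only.

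## 1 Introduction

**Spherical clusters.** The model was introduced by Wang, Ding and Li [WDL] as a compact alternative to affine clusters. Cazals, Commaret and Goldenberg [CCG] showed that its center is unique. Their proof builds an arrangement of spheres, computes the Hessian of the cost on each open cell, and deduces strong convexity from this almost-everywhere bound.

They also designed an exact solver, and sketched a proof of its local convergence in $3^c$ steps. The sketch uses the subgradient semiflow, the decay of the least subgradient norm, and an approximate comparison of nearby subdifferentials with the faces of the subdifferential at the minimizer. We know of no other proof of either theorem.

**Finite descent methods.** Walks in hyperplane arrangements [ČHR] and active-set methods under norm constraints [RGN] terminate because no combinatorial state recurs. For the subgradient flow of a polyhedral function, the speed rules out recurrence, since it drops at each change of direction; see for instance [STG]. The idea of ranking faces by their least subgradient norm in the present problem is that of [CCG]. The difficulty is that this norm now varies within a cell.

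**Contributions.** We prove strong convexity (Theorem 1) without spheres, cells or derivatives. We then give a complete proof of the convergence theorem (Theorem 2), in which one exact identity replaces the semiflow and the approximation argument. The same proof shows that non-degenerate runs are finite from any starting point (Corollary 3).

Two classical ideas are used, and rederived where needed. One is Darboux's product of two spheres [D]. The other is that the solution of a one-parameter quadratic program changes its combinatorial type finitely often [M, W, BRT].

The proofs concerning the algorithm are in the Supporting Information.

## 2 The spherical cluster model

### 2.1 Notations

Let $p_1,\dots,p_n\in\mathbb R^d$ be data points, not all equal. Fix $0<\eta<1-1/n$, and put
$$\eta'=\frac{n}{n-1}\,\eta\in(0,1).$$
A function is *$\mu$-strongly convex* if it remains convex after subtracting $\frac\mu2\|x\|^2$.

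### 2.2 The cost of a center

**Definition (Spherical cluster cost [WDL, CCG]).** The cost of a center $x\in\mathbb R^d$ is
$$F_\eta(x)=\sum_{i=1}^n\max(0,\varphi_i(x)),\qquad \varphi_i(x)=\|x-p_i\|^2-\frac{\eta}{n-1}\sum_{j=1}^n\|x-p_j\|^2 .$$

## 3 Strict convexity of the cost

Two facts can be read off the definition:
$$\varphi_i(x)-(1-\eta')\|x\|^2\ \text{ is affine},\qquad \sum_i\varphi_i(x)=(1-\eta')\sum_i\|x-p_i\|^2>0. \tag{1}$$

**Theorem 1 (Strong convexity).** *The function $F_\eta$ is $2(1-\eta')$-strongly convex on $\mathbb R^d$. In particular it is strictly convex, and it has exactly one minimizer $x^*$.*

*Proof.* By (1), at every point some $\varphi_i$ is positive. Hence $F_\eta=\max_{P\neq\emptyset}\sum_{i\in P}\varphi_i$, with $P$ ranging over the *non-empty* subsets of $\{1,\dots,n\}$. By (1) again, each of these sums is $2(1-\eta')$-strongly convex, and therefore so is their maximum. The minimum is attained because $F_\eta\ge\varphi_1$ tends to infinity, and it is unique by strict convexity. ∎

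**Remark (The constant).** The constant is optimal for all $n$, $d$ and $\eta$: if $p_1=\dots=p_{n-1}=0\ne p_n$, then $F_\eta=\varphi_n$ near $0$. In [CCG], $\eta'$ is printed as $\frac{n-1}{n}\eta$. This is a misprint: the formulas there require $\frac n{n-1}\eta$, and the example rules out the printed value.

## 4 Optimization: reaching the minimizer in finitely many steps

Since $\varphi_i(p_i)<0$, completing the square in (1) gives $\varphi_i=2(1-\eta')f_i$, where
$$f_i(x)=\tfrac12\left(\|x-c_i\|^2-R_i^2\right),\qquad R_i>0 .$$
From now on we work with $F=\sum_i\max(0,f_i)$, which is a $1$-strongly convex multiple of $F_\eta$. Put $F^*=F(x^*)$ and $S_i=\{f_i=0\}$. For sets of indices $P$ and $Z$, put $f_P=\sum_{i\in P}f_i$ and $S_Z=\bigcap_{i\in Z}S_i$, with $S_\emptyset=\mathbb R^d$.

### 4.1 Subdifferential and faces of the cube

For $\alpha\in\mathbb R^n$ let $f_\alpha=\sum_i\alpha_if_i$. Then $F(x)=\max_{\alpha\in[0,1]^n}f_\alpha(x)$, and the maximum is attained on the face
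$$\Phi(x)=\{\alpha\in[0,1]^n:\ \alpha_i=1\text{ if }f_i(x)>0,\ \ \alpha_i=0\text{ if }f_i(x)<0\}.$$
This face records the cell of $x$ in the arrangement of the spheres $S_i$. Its free coordinates form the set $I^0(x)=\{i: f_i(x)=0\}$.

Subdifferentials of finite convex functions add [R, Theorem 23.8], so $\partial F(x)=\{\nabla f_\alpha(x):\alpha\in\Phi(x)\}$. Thus
$$x=x^*\iff \nabla f_\alpha(x)=0\ \text{ for some }\alpha\in\Phi(x). \tag{2}$$

A point $x$ is *transverse* if the vectors $\nabla f_i(x)=x-c_i$, $i\in I^0(x)$, are linearly independent. This is the genericity condition under which [CCG] runs its algorithm.

### 4.2 Exact algorithm

The solver of [CCG] computes with exact reals. With its line and sphere procedures written together, one step from a transverse point $x$ is as follows.

1. **Clarke QP.** Find the $\alpha\in\Phi(x)$ minimizing $\|\nabla f_\alpha(x)\|$. Stop if the minimum is zero.
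2. **Target.** Let $P$, $Z$, $N$ be the sets of indices with $\alpha_i=1$, with $0<\alpha_i<1$, and with $\alpha_i=0$. Let $y$ minimize $f_P$ on $S_Z$.
3. **Jump.** If $f_i(y)>0$ for all $i\in P$ and $f_i(y)<0$ for all $i\in N$, the next iterate is $x'=y$.
4. **Descent.** Otherwise follow the shortest geodesic of $S_Z$ from $x$ to $y$, which is a segment if $Z=\emptyset$. The next iterate $x'$ is the first point after $x$ lying on a sphere $S_j$ that does not contain the geodesic, or $y$ if there is no such point.

Lemma 5 checks that $y$ and the geodesic are well defined. The first point in item 4 makes sense because a line or circle meets a sphere not containing it at most twice.

**Theorem 2 (Convergence of the algorithm).** *Assume that $x^*$ is transverse and lies on exactly $c$ spheres. From any starting point in a suitable neighborhood of $x^*$, the algorithm reaches $x^*$ in at most $3^c-2^c+1\le 3^c$ steps.*

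The bound $3^c$ still holds if the final stopping test is counted. For $c\ge1$ we have $3^c-2^c+2\le 3^c$. For $c=0$ the only step is a jump within an open cell, after which the solver of [CCG] stops at once.

### 4.3 Genericity assumptions

Following [CCG], call a transverse point $x\neq x^*$ *non-degenerate* if $\langle\nabla f_i(x),\nabla f_\alpha(x)\rangle\ne0$ for all $i\in I^0(x)\setminus Z$. At such a point, only the spheres indexed by $Z$ contain the geodesic. At a degenerate point further spheres may contain it, a case which [CCG] does not spell out. Item 4 treats these spheres as not crossed, and Theorem 2 covers degenerate iterates too.

Non-degeneracy allows one to drop the restriction on the starting point.

**Corollary 3 (Global termination).** *A run whose iterates other than $x^*$ are transverse and non-degenerate reaches $x^*$ in finitely many steps.*

## 5 Outlook

Both proofs rest on the fact that all the functions $f_i$ have the same Hessian, the identity. They do not determine whether the number of local steps can be exponential in $c$. Nor do they explain the small step counts observed in the experiments of [CCG].

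---

# Supporting Information

## 6 Proofs for the algorithm

### 6.1 Lemmas

For $\alpha\in\mathbb R^n$ and $h\in\mathbb R$, put
$$G_{ij}=\tfrac12\left(R_i^2+R_j^2-\|c_i-c_j\|^2\right),\qquad m(\alpha)=\sum_i\alpha_i,\qquad Q_h(\alpha)=\tfrac12\alpha^{\mathsf T}G\alpha+h\,m(\alpha).$$
Up to normalization, $G_{ij}$ is the Darboux product of $S_i$ and $S_j$. We write $\partial_i$ for the derivative in $\alpha_i$ at fixed $h$.

**Lemma 4 (Law of cosines).** *Let $z\in\mathbb R^d$, $\alpha\in\mathbb R^n$ and $h=f_\alpha(z)$. Then*
$$\langle\nabla f_i(z),\nabla f_j(z)\rangle=G_{ij}+f_i(z)+f_j(z), \tag{3}$$
$$\langle\nabla f_i(z),\nabla f_\alpha(z)\rangle=\partial_iQ_h(\alpha)+m(\alpha)f_i(z), \tag{4}$$
$$\tfrac12\|\nabla f_\alpha(z)\|^2=Q_h(\alpha). \tag{5}$$

*Proof.* Equation (3) is the law of cosines in the triangle $z,c_i,c_j$. Summing it with weights $\alpha_j$ gives (4), and summing (4) with weights $\alpha_i$ gives (5). ∎

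By (5), **the Clarke QP at $x$ is the minimization of $Q_{F(x)}$ over $\Phi(x)$.**

**Regular faces.** Call a face of $[0,1]^n$ *regular* if the principal submatrix of $G$ on its free coordinates is positive definite. Vertices are regular, and so is every face of a regular face. By (3), a point $x$ is transverse exactly when $\Phi(x)$ is regular.

On the affine hull of a regular face, $Q_h$ is strictly convex and has a unique minimizer $a(h)$. Put $g_i(h)=\partial_iQ_h(a(h))$. The point $a(h)$ solves a linear system with a fixed invertible matrix and a right-hand side affine in $h$. Hence $a_i$, $a_i-1$ and $g_i$ are affine functions of $h$.

**Stable intervals.** Call an open interval $J\subset(F^*,\infty)$ *stable* if, for every regular face, each of these affine functions has constant sign ($+$, $0$ or $-$) on $J$. There are finitely many such functions. So for every $b\ge F^*$, the interval $(b,b+\varepsilon)$ is stable when $\varepsilon$ is small enough.

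Now consider a step from a transverse point $x\ne x^*$, with data $\alpha,P,Z,N$. Let $\Psi\subseteq\Phi(x)$ be the face whose coordinates are $1$ on $P$, $0$ on $N$, and free on $Z$. From here on, $a$ and $g$ refer to $\Psi$. Note that $f_P(z)=F(z)$ whenever $\Psi\subseteq\Phi(z)$, and in particular at $z=x$.

**Lemma 5 (The geodesic is a gradient line).** *The gradient of $f_P|_{S_Z}$ at $z\in S_Z$ is $\nabla f_{a(h)}(z)$, where $h=f_P(z)$. Moreover $\alpha=a(F(x))$. The target $y$ and the geodesic are unique, and the descending gradient line $\gamma(t)$, $t\ge0$, of $f_P|_{S_Z}$ from $x$ traces the geodesic with $y$ removed.*

*Proof.* By (3), the vectors $\nabla f_i(z)$, $i\in Z$, are independent at every $z\in S_Z$. So $S_Z$ is a manifold and they span its normal space. The required gradient is therefore the shortest vector $\nabla f_\beta(z)$ with $\beta$ in the affine hull of $\Psi$. All these $\beta$ satisfy $f_\beta(z)=h$, so (5) gives $\beta=a(h)$. Since $\alpha$ minimizes $Q_{F(x)}$ on $\Psi$ and lies in its relative interior, $\alpha=a(F(x))$. By (2), the gradient at $x$ is non-zero.

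If $Z=\emptyset$, then $f_P=\frac{|P|}2\|\cdot-y\|^2+\text{const}$, and $\gamma$ runs straight toward $y$. Otherwise fix $k\in Z$. The differences $f_i-f_k$ are affine, so $S_Z$ is a round sphere in an affine subspace, on which $f_P$ equals the affine function $f_P-|P|f_k$. Thus $f_P$ is a height function with non-zero gradient at $x$, and $\gamma$ follows the meridian from $x$ toward the lowest point $y$. ∎

Put $s_i=1$ for $i\in P$ and $s_i=-1$ for $i\in N$. Along the gradient line define, for $i\notin Z$,
$$h(t)=f_P(\gamma(t)),\qquad E(t)=\exp\int_0^t m\big(a(h(\tau))\big)\,d\tau,\qquad u_i(t)=s_i\,E(t)\,f_i(\gamma(t)).$$
Since $\gamma'(t)=-\nabla f_{a(h(t))}(\gamma(t))$, equation (4) becomes
$$u_i'(t)=-E(t)\,s_i\,g_i(h(t)). \tag{6}$$
So each $u_i$ is monotone as long as $h(t)$ stays in a stable interval.

### 6.2 Analysis of one step

**Proposition 6 (A decreasing potential).** *Let $J$ be a stable interval. Fix $h_0\in J$, and put $V(\Phi)=\min_\Phi Q_{h_0}$ for every face $\Phi$. Let $x$ be transverse with $F(x)\in J$, and let $x'$ be the next iterate. Then:*

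*(a) $F(x')<F(x)$;*

*(b) if $F(x')\in J$, then $V(\Phi(x'))<V(\Phi(x))$, and $\Phi(x')$ is not a vertex.*

*Proof.* At $h=F(x)$, the point $a(h)=\alpha$ minimizes $Q_h$ on the box $\Phi(x)$. So at this value of $h$,
$$0<a_i(h)<1\quad(i\in Z),\qquad s_i\,g_i(h)\le0\quad(i\in I^0(x)\setminus Z). \tag{7}$$
By stability, (7) holds for all $h\in J$. Together with $g_i=0$ for $i\in Z$, these conditions are sufficient for optimality, as $Q_h$ is convex on $\Phi(x)$. Hence $a(h)\in\Psi$ for all $h\in J$, and
$$V(\Phi(x))=Q_{h_0}(a(h_0)). \tag{8}$$

(a) We show that $\Psi\subseteq\Phi(x')$. As $x'\in S_Z$, this means that $s_if_i(x')\ge0$ for all $i\notin Z$. After a jump it holds by definition.

In a descent, either $u_i(0)>0$, or $u_i(0)=0$ and $u_i$ is non-decreasing near $0$ by (6) and (7). So $s_if_i\ge0$ just after $x$. By the choice of $x'$, the sign of $f_i$ is constant strictly between $x$ and $x'$. Hence $s_if_i\ge0$ on the whole arc, including $x'$.

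In both cases, $F(x')=f_P(x')<f_P(x)=F(x)$.

(b) Here $x'\neq x^*$ and $a(F(x'))\in\Psi\subseteq\Phi(x')$. By (2) and Lemma 5, the gradient of $f_P|_{S_Z}$ at $x'$ is non-zero, so $x'\ne y$. The step is therefore a descent, stopped at $x'=\gamma(T)$ by a sphere $S_j$ with $j\notin Z$. In particular, coordinate $j$ is free in $\Phi(x')$.

We have $u_j>0$ on $(0,T)$ and $u_j(T)=0$, while $h([0,T])=[F(x'),F(x)]\subset J$. By (6), $s_jg_j$ is positive somewhere in $J$, hence at $h_0$. Let $e_j$ be the $j$-th basis vector. For small $\delta>0$, the point $a(h_0)-\delta s_je_j$ lies in $\Phi(x')$, and by (8) its $Q_{h_0}$-value is
$$V(\Phi(x))-\delta\,s_jg_j(h_0)+O(\delta^2)<V(\Phi(x)).\qquad∎$$

### 6.3 Convergence results

*Proof of Theorem 2.* Strong convexity gives $F(x)-F^*\ge\frac12\|x-x^*\|^2$, so the neighborhood $U=\{F<F^*+\varepsilon\}$ shrinks to $x^*$ as $\varepsilon\to0$. Choose $\varepsilon$ so small that $J=(F^*,F^*+\varepsilon)$ is stable, and that every $f_i$ with $f_i(x^*)\neq0$ keeps its sign on $U$. For $x\in U$, the face $\Phi(x)$ is then a face of the regular $c$-dimensional cube $\Phi(x^*)$. In particular, $x$ is transverse.

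By Proposition 6(a), a run started in $U$ stays in $U$. By Proposition 6(b), its iterates other than $x^*$ have pairwise distinct faces, and only the first of these can be a vertex. A $c$-dimensional cube has $3^c$ non-empty faces, of which $2^c$ are vertices. So at most $3^c-2^c+1$ iterates differ from $x^*$. By (2), the algorithm stops at $x^*$ and nowhere else. ∎

*Proof of Corollary 3.* At a non-degenerate iterate $x$, equation (4) shows that the inequalities (7) are strict at $h=F(x)$. By (6), $u_i'(0)>0$ whenever $u_i(0)=0$. The proof of Proposition 6(a) then applies without any stable interval, so $F$ strictly decreases along the run.

If the run were infinite, its values would decrease to some $b\ge F^*$, and would eventually lie in a stable interval $(b,b+\varepsilon)$. Proposition 6(b) would then give infinitely many distinct faces of $[0,1]^n$, which is impossible. ∎
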